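# The Largest Staircase: Minimax Optimal Selection of Plausible Code Solutions without Independence or Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A code generation system often has to pick one of $N$ generated solutions using $M$ generated tests, any of which may be wrong. The $\mathcal B^4$ strategy of Chen et al. treats this task in a Bayesian model with independent passing states and tuned priors, and leaves the dependent case open. We settle that case in a minimax sense, assuming only that correct solutions pass correct tests.

Call a set of passes a *staircase* if its rows are nested. Let $n_x\ge1$ be the number of correct solutions, and let $s_0$ be the size of the largest staircase formed by incorrect solutions and incorrect tests. On every passing matrix, the top solution of a largest staircase fails at most $\lfloor s_0/n_x\rfloor$ correct tests. No strategy has a better worst case, even if it is randomized and is told $n_x$ and $s_0$. If every incorrect solution fails at least $\gamma$ correct tests, then $n_x\gamma>s_0$ is the sharp threshold for selecting a correct one.

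Finding a largest staircase is NP-hard, so we also give two polynomial-time strategies without hyperparameters. A linear program achieves the bound with $s_0$ replaced by the number of passes of incorrect solutions on incorrect tests. A random walk built from semidefinite programs achieves a spectral version in expectation, up to a factor $O(\log N)$. MaxPass, CodeT and $\mathcal B^4$ with fixed hyperparameters violate even the counting bound by unbounded factors.

## 1 Introduction

Large language models can write both candidate programs and the tests used to choose among them. The evidence for the choice is then a matrix of passes and failures in which neither the rows nor the columns can be trusted. Chen et al. [1] asked whether an optimal selection strategy exists. They derived a maximum a posteriori rule and approximated it by the strategy $\mathcal B^4$.

Their model makes three assumptions. Correct solutions behave identically, correctness labels are sampled independently, and passing states are independent given the labels. These assumptions can fail in ordinary ways. Two programs with the same bug fail the same tests, and two correct programs may differ on an invalid input. A misread requirement can corrupt solutions and tests together [9]. The priors also drift when the generator is trained, and have been recalibrated with labeled tasks [7]. Chen et al. list both dependence and hyperparameter tuning as future work.

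We remove all three assumptions and the priors. We keep one observation from [1]: incorrect solutions seldom pass incorrect tests. It turns out that this block of the matrix is the only one on which anything beyond correctness needs to be known. Within it, only passes that line up in a nested pattern can do harm.

Our contributions are as follows.

- **Optimal Strategy.** Selecting the top of a largest staircase attains the exact minimax loss $\lfloor s_0/n_x\rfloor$ under arbitrary dependence (Theorems 1 and 2). Theorem 3 shows that the quantity $s_0$ is forced by the problem.
- **Technique.** Two polynomial-time strategies have guarantees of the same form on every matrix, with a count or a spectral quantity in place of $s_0$ (Theorems 4 and 5).
- **Cost of Dependence.** When errors come in families that collide independently, we bound the loss by the numbers and sizes of the families. The bound is tight up to a constant at collision probability $1/2$ (Theorem 6). It also gives an explicit error probability in the model of [1] (Corollary 7).
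- **Existing Strategies.** MaxPass, CodeT and $\mathcal B^4$ have no such guarantee. For any fixed hyperparameters, $\mathcal B^4$ can fail when every test and all but two solutions are correct (Theorem 8).

The staircase objective is known in the ranking literature as chain deletion [10, 11]. The selection guarantees are our contribution.

## 2 Preliminaries

*Notations.* We write $[N]=\{1,\dots,N\}$, $t_+=\max(t,0)$ and $L=\lfloor\log_2N\rfloor+1$. The spectral norm is $\|\cdot\|$, and $\mathbf 1$ is the all-ones vector. The relation $A\succeq B$ means that $A-B$ is positive semidefinite.

### 2.1 Problem Definition

We observe a **passing matrix** $\mathbf E=(e_{ij})\in\{0,1\}^{N\times M}$, where $e_{ij}=1$ if solution $i$ passes test $j$. The set $G\subseteq[N]$ of correct solutions and the set $T\subseteq[M]$ of correct tests are hidden. Put $n_x=|G|$ and $n_y=|T|$.

**Assumption 1.** $e_{ij}=1$ for all $i\in G$ and $j\in T$.

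An **instance** is any triple $(\mathbf E,G,T)$ satisfying Assumption 1. A **strategy** sees only $\mathbf E$ and returns a solution $f$, possibly at random. The **loss** of a solution is the number of correct tests it fails:
$$\ell(i)=|\{j\in T:e_{ij}=0\}|.$$
An instance has **margin** $\gamma$, a positive integer, if $\ell(i)\ge\gamma$ for every $i\notin G$. Pass@1 is the probability that $f\in G$. We state loss bounds for the product $n_x\ell(f)$, so they hold trivially when $G$ is empty.

The **error block** $\mathbf W$ is the submatrix of $\mathbf E$ with rows outside $G$ and columns outside $T$. As in [1], $n_0$ denotes its number of ones.

A **staircase** in a binary matrix is a set $S$ of positions of ones whose rows $S_i=\{j:(i,j)\in S\}$ are totally ordered by inclusion. Equivalently, its columns are totally ordered by inclusion, since both conditions forbid a $2\times2$ permutation pattern in $S$. Let $s(\mathbf A)$ be the largest size of a staircase in $\mathbf A$, and put
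$$s_0=s(\mathbf W)\le n_0.$$

### 2.2 Existing Strategies

MaxPass selects a solution that passes the most tests. The other strategies group identical rows into *consensus sets*. MBR-exec [3], in the form used in [1], selects the largest set. CodeT [2] maximizes the size of the set times the number of tests it passes.

$\mathcal B^4$ [1] supposes in turn that each set is $G$ and that the tests it passes are $T$. It maximizes
$$\mathrm B(n_1+\alpha_1,\bar n_1+\beta_1)\,\mathrm B(n_0+\alpha_0,\bar n_0+\beta_0)\,\mathrm B(n_x+\alpha_x,N-n_x+\beta_x)\,\mathrm B(n_y+\alpha_y,M-n_y+\beta_y).\tag{1}$$
Here $\mathrm B$ is the Beta function, and the $\alpha$'s and $\beta$'s are positive hyperparameters. Under the supposed labels, $n_1,\bar n_1$ count the passes and failures of incorrect solutions on correct tests, and $n_0,\bar n_0$ count those on incorrect tests.

We study four research questions.

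- *RQ1: Which strategy is optimal without independence or priors?*
- *RQ2: What can be guaranteed in polynomial time?*
- *RQ3: How does the loss grow with the amount of dependence?*
- *RQ4: Do existing strategies have comparable guarantees?*

## 3 Methodology

### 3.1 Optimal Strategy

The strategy **Staircase** finds a largest staircase $S$ in $\mathbf E$ and returns a solution $f$ whose row $S_f$ contains all the other rows. Ties are broken arbitrarily. Equivalently, it orders the solutions to maximize
$$\sum_{k=1}^N\big(\text{number of tests passed by all of the first }k\text{ solutions}\big)$$
and returns the first solution.

**Theorem 1 (Staircase bound).** *On every instance, Staircase returns $f$ with*
$$n_x\,\ell(f)\le s_0.$$

*Proof.* Define $S'$ by
$$S'_i=S_i\cup T\quad(i\in G),\qquad S'_i=S_i\cap T\quad(i\notin G).$$
By Assumption 1, $S'$ consists of passes. Its rows in $G$ are nested and contain $T$. Its other rows are nested and are contained in $T$. So $S'$ is a staircase, and $|S'|\le|S|$ gives
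$$\sum_{i\in G}|T\setminus S_i|\le\sum_{i\notin G}|S_i\setminus T|.$$
The right side is the size of a staircase in $\mathbf W$, so it is at most $s_0$. Every $S_i$ lies in $S_f$, which contains only tests that $f$ passes. Hence every term on the left is at least $\ell(f)$. ∎

The same $f$ satisfies the bound for every labeling $(G,T)$ compatible with $\mathbf E$. There may be exponentially many of them.

**A running example.** Let $G=T=\{1,2,3\}$ and
$$\mathbf E=\begin{pmatrix}1&1&1&0&0&0&0\\1&1&1&1&0&0&0\\1&1&1&0&1&0&0\\1&0&0&1&1&1&1\end{pmatrix}.$$
MaxPass and CodeT select the incorrect fourth solution. The order $2,1,3,4$ has value $4+3+3+1=11$, while an order starting with $4$ has value at most $5+2+1+1=9$. Staircase therefore selects a correct solution. Theorem 1 predicts this, because $n_x\ell(4)=6>4=s_0$.

**Theorem 2 (Minimax optimality).** *Fix integers $k\ge1$ and $s\ge0$. Consider all instances, of any dimensions, with $n_x\ge k$ and $s_0\le s$.*

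1. *The smallest worst-case expected loss of any strategy, deterministic or randomized, is $\lfloor s/k\rfloor$. Staircase attains it for all $k$ and $s$ at once.*
2. *Restrict further to margin $\gamma$. If $k\gamma>s$, Staircase always selects a correct solution. If $k\gamma\le s$, then for every $K\ge2$ there is a distribution on these instances under which every strategy has Pass@1 equal to $n_x/N=1/K$.*

*Proof.* The upper bounds follow from Theorem 1, since losses are integers.

For the lower bounds, suppose $k\gamma\le s$. Let $\mathbf E$ be block diagonal with $K$ all-ones blocks of size $k\times\gamma$. Choose one block uniformly and let it be $G\times T$. Every incorrect solution has loss $\gamma$. A staircase lies within a single block, so $s_0=k\gamma\le s$.

The matrix does not depend on the chosen block. Every strategy therefore has Pass@1 equal to $1/K$ and expected loss $\gamma(1-1/K)$. This proves part 2. For part 1 with $s\ge k$, take $\gamma=\lfloor s/k\rfloor$ and let $K\to\infty$. For $s<k$ the lower bound is trivial. ∎

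One might hope for a better theorem with a different measure of the error block. A natural candidate, in the spirit of CodeT, is the area $\operatorname{rect}(\mathbf W)$ of its largest all-ones submatrix. The next theorem rules this out and limits all alternatives.

Let $\Gamma$ be a nonnegative function of binary matrices that is invariant under row and column permutations. Call $\Gamma$ *achievable* if some deterministic strategy has $n_x\ell(f)\le\Gamma(\mathbf W)$ on every instance. Call $\mathbf W$ *test-symmetric* if every permutation of its columns preserves its multiset of rows.

**Theorem 3 (Necessity of staircases).** *Let $\Gamma$ be achievable.*

1. *$\Gamma(\mathbf W)\ge s(\mathbf W)$ for every test-symmetric $\mathbf W$.*
2. *If $\Gamma$ does not increase on passing to submatrices, then $\Gamma(\mathbf W)\ge s(\mathbf W)/(1+\ln n)$ for every $\mathbf W$ with $n\ge1$ rows.*
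3. *The ratio $\Gamma(\mathbf W)/\operatorname{rect}(\mathbf W)$ is unbounded.*

*Proof.* (1) We may assume $\mathbf W$ is nonempty. View its rows as subsets of its $m$ columns. By symmetry, each subset of size $i$ occurs the same number $b_i$ of times. The number $c_t$ of rows containing $t$ given columns depends only on $t$. Since the columns of a staircase are nested, $s(\mathbf W)=c_1+\dots+c_m$.

Let $\mathbf E$ have $m+1$ columns and contain each subset of size $i\le m$ exactly $b_i$ times. No row of $\mathbf E$ is all ones, so the selected solution fails some test $j$. Put $T=\{j\}$ and let $G$ be the set of solutions passing $j$. The error block is $\mathbf W$ and the loss is $1$, so $\Gamma(\mathbf W)\ge n_x$.

By symmetry, $n_x$ is the number of rows of $\mathbf E$ that start with a one. Exactly $c_t$ of these have their first zero in position $t+1$. Thus $n_x=c_1+\dots+c_m=s(\mathbf W)$.

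(2) An all-ones matrix is test-symmetric, so $\Gamma(\mathbf W)\ge\operatorname{rect}(\mathbf W)$. The $i$-th longest row of a staircase has length at most $\operatorname{rect}(\mathbf W)/i$. Summing over $i$ gives $s(\mathbf W)\le(1+\ln n)\operatorname{rect}(\mathbf W)$.

(3) Take $b_i=i!\,(m-i)!=(m+1)!\int_0^1p^i(1-p)^{m-i}\,dp$. The binomial theorem gives $c_t=(m+1)!/(t+1)$. Then $\operatorname{rect}(\mathbf W)=\max_t tc_t<(m+1)!$, while $s(\mathbf W)=(m+1)!\sum_{t=1}^m 1/(t+1)$. Apply part 1 and let $m\to\infty$. ∎

> **Answer to RQ1:** Selecting the top of a largest staircase is minimax optimal given $n_x$ and $s_0$, and needs neither as input. With margin $\gamma$, it is always correct when $n_x\gamma>s_0$. Otherwise no strategy beats a random choice in the worst case.

### 3.2 Practical Implementation

Finding a largest staircase amounts to adding the fewest edges that turn the bipartite graph of failures into a chain graph. That problem is NP-hard [12]. A linear program nevertheless keeps the constant of Theorem 1, with $n_0$ in place of $s_0$.

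The strategy **Hinge** first discards the tests that every solution passes. It gives each solution a height $h_i\in\mathbb R$ and each test the difficulty $d_j=\max\{h_i:e_{ij}=0\}$. It minimizes
$$H(h)=\sum_{(i,j):\,e_{ij}=1}(1+d_j-h_i)_+\tag{2}$$
and returns any highest solution. This is a feasible linear program of size $O(NM)$ whose objective is bounded below, so a minimizer can be found in polynomial time.

**Theorem 4 (Counting bound).** *On every instance, Hinge returns $f$ with $n_x\ell(f)\le n_0$. On instances with $n_x\ge k$ and $n_0\le n$, the resulting bound $\lfloor n/k\rfloor$ is minimax optimal among deterministic strategies, and within a factor of two among randomized ones.*

*Proof.* Start from the minimizer $h$ and add $1$ to $h_i$ for every $i\in G$. Only incorrect solutions fail correct tests, so $d_j$ is unchanged for $j\in T$. For $j\notin T$, it increases by at most $1$. The terms of (2) change as follows.

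- If $i\in G$ and $j\notin T$, the term does not increase.
- If $i\notin G$ and $j\in T$, the term is unchanged.
- If $i\notin G$ and $j\notin T$, the term increases by at most $1$. There are at most $n_0$ such terms.
- If $i\in G$ and $j\in T$, the term does not increase. If also $f$ fails $j$, then originally $d_j=h_f\ge h_i$, so the term decreases by exactly $1$. There are $n_x\ell(f)$ such terms.

Minimality of $h$ gives $n_0-n_x\ell(f)\ge0$.

For the lower bounds we may assume $n\ge k$. Use the instances of Theorem 2 with $K=2$ and $\gamma=\lfloor n/k\rfloor$, which have $n_0=k\gamma$. On one of the two, a deterministic strategy loses $\gamma$, and a randomized strategy loses at least $\gamma/2$ in expectation. ∎

For example, fix nonempty $G$ and $T$, and suppose that each entry of $\mathbf W$ is a pass with probability at most $\theta_0$. Whatever the dependence among the entries, Hinge satisfies
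$$\mathbb E\,\frac{\ell(f)}{n_y}\le\theta_0\cdot\frac{N-n_x}{n_x}\cdot\frac{M-n_y}{n_y}.$$

### 3.3 Discounting Accidental Passes

The count $n_0$ charges for every pass in the error block. If the block consists of fair coin flips, $n_0$ is proportional to its area, while $s_0=O(N+M)$ with high probability (Lemma 4.1). We now obtain a similar saving in polynomial time.

For a binary matrix $\mathbf A$, define
$$\xi(\mathbf A)=\min\big\{\|U\|^2:\ U_{ij}\in[-1,1],\ U_{ij}=1\text{ whenever }A_{ij}=1\big\},$$
with value $0$ for an empty matrix. Put $\xi_0=\xi(\mathbf W)$. Taking $U=\mathbf W$ shows that $\xi_0\le n_0$. Negative entries in $U$ allow scattered passes to cancel.

The strategy **Walk** runs a Markov chain on solutions. From a solution $f$, it moves toward groups of solutions that jointly pass many tests that $f$ fails.

**Computing the rates.** Fix $f$, and let $F$ be the set of tests it fails. If $F$ is empty, all rates out of $f$ are zero. Otherwise, for each $k\in\{1,2,4,\dots,2^{L-1}\}$, consider the following program in symmetric matrices $X,X_1,\dots,X_N$ indexed by $F$:
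$$\begin{aligned}\text{maximize}\quad&V=\textstyle\sum_i\mathbf 1^\top X_i\mathbf 1\\ \text{subject to}\quad&X\succeq X_i\succeq0,\quad X_i\ge0\text{ entrywise},\\&\text{row and column }j\text{ of }X_i\text{ are zero whenever }e_{ij}=0,\\&\operatorname{tr}X\le1,\quad\textstyle\sum_i\operatorname{tr}X_i\le k.\end{aligned}\tag{3}$$
Take any feasible point whose value is within $1/2$ of the optimum. Let
$$v_i=\mathbf 1^\top X_i\mathbf 1,\qquad Y=\frac1k\sum_iX_i,$$
and let $z_i\in\{0,1\}^F$ indicate the tests in $F$ that $i$ fails. Set
$$r_k(f,i)=8v_i+\big(\mathbf 1^\top Y\mathbf 1-8z_i^\top Yz_i\big)_+,\qquad r(f,i)=\sum_kr_k(f,i).\tag{4}$$
The first term rewards membership in the group found by (3). The second rewards passing most of that group's tests.

**Full algorithm.**

1. Compute the rates (4) for every $f$.
2. Compute any stationary distribution $\pi$ of the continuous-time chain with rates $r(f,i)$, $i\ne f$.
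3. Return a solution drawn from $\pi$.

After the forced zeros are removed, the feasible set of (3) is bounded. It contains a ball of inverse-polynomial radius around the point $X=I/(2M)$, $X_i=(I+\mathbf 1\mathbf 1^\top)/(8M^2N)$, with each $X_i$ restricted to its allowed indices. The ellipsoid method therefore finds a suitable rational point in polynomial time [19]. Step 2 is a linear program.

**Theorem 5 (Spectral bound).** *On every instance, Walk satisfies*
$$n_x\,\mathbb E\,\ell(f)\le20L\,\xi_0.$$
*With $n_x\ge1$ and margin $\gamma$, its Pass@1 is at least $1-20L\xi_0/(n_x\gamma)$.*

The proof shows that the chain leaves $G$ slowly and enters it quickly. Write $r(f,A)=\sum_{i\in A}r(f,i)$, and likewise for $r_k$.

**Lemma 3.1.** *Suppose $n_x\ge1$.*

- *(a) If $f\in G$, then $r(f,[N]\setminus G)\le10L\xi_0$.*
- *(b) If $f\notin G$, then $r(f,G)\ge\frac12n_x\ell(f)-8\xi_0$.*

*Proof.* Let $U$ attain $\xi_0$. For $i\notin G$, let $u_i\in\mathbb R^F$ equal row $i$ of $U$ on $F\setminus T$ and zero on $F\cap T$. The matrix $\sum_{i\notin G}u_iu_i^\top$ is a principal submatrix of $U^\top U$ padded with zeros. Hence
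$$\sum_{i\notin G}u_i^\top Zu_i\le\xi_0\operatorname{tr}Z\qquad\text{for all }Z\succeq0.\tag{5}$$
Let $w$ be the indicator vector of $F\setminus T$. The vectors $w$ and $u_i$ agree on the tests that $i$ passes, and $X_i$ is supported on those tests. So for every $k$,
$$\sum_{i\notin G}w^\top X_iw=\sum_{i\notin G}u_i^\top X_iu_i\le\sum_{i\notin G}u_i^\top Xu_i\le\xi_0.\tag{6}$$

(a) Here $F\cap T$ is empty, so $w=\mathbf 1$, and (6) gives $\sum_{i\notin G}v_i\le\xi_0$. For $i\notin G$ we have $0\le\mathbf 1-u_i\le2z_i$ entrywise. Since $Y$ is positive semidefinite and entrywise nonnegative,
$$\mathbf 1^\top Y\mathbf 1\le2u_i^\top Yu_i+2(\mathbf 1-u_i)^\top Y(\mathbf 1-u_i)\le2u_i^\top Yu_i+8z_i^\top Yz_i.$$
By (5) and $\operatorname{tr}Y\le1$, the second terms of $r_k(f,i)$ sum to at most $2\xi_0$ over $i\notin G$. Each of the $L$ values of $k$ thus contributes at most $10\xi_0$.

(b) We may assume $\ell(f)\ge1$. Choose $k$ with $k\le n_x\le2k-1$, and let $q$ be the indicator vector of $F\cap T$. Put $X=qq^\top/\ell(f)$, with $X_i=X$ for $k$ correct solutions and $X_i=0$ for all others. This point is feasible and has value $k\ell(f)$. The point chosen by the algorithm therefore has
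$$V\ge k\ell(f)-\tfrac12\ge\tfrac12n_x\ell(f).$$

For the chosen point, write $v_G=\sum_{i\in G}v_i$. A correct solution $i$ has $z_i\le w\le\mathbf 1$. Entrywise nonnegativity and (6) give
$$z_i^\top Yz_i\le w^\top Yw\le(v_G+\xi_0)/k.$$
Also $\mathbf 1^\top Y\mathbf 1=V/k$. Sum the first term of $r_k(f,i)$ over all of $G$ and the second over any $k$ members of $G$. This gives
$$r_k(f,G)\ge8v_G+V-8(v_G+\xi_0)=V-8\xi_0.$$
The rates for the other values of $k$ are nonnegative. ∎

*Proof of Theorem 5.* We may assume $n_x\ge1$. Under $\pi$, the flow into $G$ equals the flow out of $G$. By Lemma 3.1,
$$\sum_{f\notin G}\pi_f\big(\tfrac12n_x\ell(f)-8\xi_0\big)\le10L\xi_0\,\pi(G).$$
Correct solutions have zero loss, so
$$\tfrac12n_x\,\mathbb E\,\ell(f)\le8\xi_0(1-\pi(G))+10L\xi_0\,\pi(G)\le10L\xi_0.$$
The bound on Pass@1 follows from Markov's inequality. ∎

> **Answer to RQ2:** In polynomial time, and under Assumption 1 alone, one can guarantee loss at most $n_0/n_x$, or expected loss $O(\xi_0\log N)/n_x$.

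## 4 Theoretical Analysis

### 4.1 The Cost of Dependence

We first estimate $s$ and $\xi$ on random matrices.

**Lemma 4.1.** *Let $\mathbf A$ be an $R\times C$ binary matrix with independent entries, each equal to one with probability at most $\theta\in(0,1)$. Then for $u\ge0$,*
$$P(s(\mathbf A)\ge u)\le\theta^{u/2}(1-\theta^{1/4})^{-(R+C)}.$$
*Consequently $\mathbb E\,s(\mathbf A)\le c_\theta(R+C)$, where $c_\theta=2\big(1-\ln(1-\theta^{1/4})\big)/\ln(1/\theta)$. If $\theta\le1/2$, then also $\mathbb E\,\xi(\mathbf A)\le18(R+C)+8$.*

*Proof.* A set $S$ of positions with nested rows is determined by its row lengths $\rho_i$ and column lengths $\kappa_j$. Indeed, $(i,j)\in S$ exactly when $\rho_i\ge|\{j':\kappa_{j'}\ge\kappa_j\}|$. Since $2|S|=\sum_i\rho_i+\sum_j\kappa_j$, a union bound over such sets gives
$$P(s(\mathbf A)\ge u)\le\sum_{|S|\ge u}\theta^{|S|}\le\theta^{u/2}\sum_S\theta^{|S|/2}\le\theta^{u/2}\Big(\sum_{t\ge0}\theta^{t/4}\Big)^{R+C}.$$
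Integrating the minimum of this bound and $1$ gives the bound on the mean.

Now let $\theta\le1/2$. Couple $\mathbf A$ with a matrix $U$ of independent uniform signs so that $U_{ij}=1$ whenever $A_{ij}=1$. The two unit spheres have $1/4$-nets of sizes at most $9^R$ and $9^C$, and $\|U\|\le2\max x^\top Uy$ over these nets [20, Chapter 4]. Hoeffding's inequality gives $P(\|U\|^2\ge t)\le9^{R+C}e^{-t/8}$. Integrate again and use $8\ln9<18$. ∎

The next assumption, used only in this subsection, models groups of solutions that share a bug and groups of tests that share a mistake.

**Assumption 2 (Error families).** The incorrect solutions form at most $R$ families of size at most $a$. The incorrect tests form at most $C$ families of size at most $b$. A solution family and a test family *collide* if some member of the first passes some member of the second. Given the labels and the families, collisions are independent and each has probability at most $\theta\in(0,1)$.

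This assumption concerns only $\mathbf W$. An adversary who has seen $\mathbf W$ may choose how correct solutions behave on incorrect tests, and how incorrect solutions behave on correct tests.

**Theorem 6 (Loss under error families).** *Suppose Assumptions 1 and 2 hold.*

1. *Staircase satisfies $\mathbb E[n_x\ell(f)]\le c_\theta\,ab(R+C)$.*
2. *If $\theta\le1/2$, Walk satisfies $\mathbb E[n_x\ell(f)]\le20L\,ab\,(18(R+C)+8)$.*

*Conversely, let $\theta=1/2$, $R\ge2$ and $C\ge32\ln R$. For all $a,b\ge1$, there is a distribution satisfying both assumptions under which every strategy has $\mathbb E[n_x\ell(f)]\ge ab(R+C)/32$.*

*Proof.* Let $\mathbf A$ be the matrix of collisions, padded with zeros to size $R\times C$. Mapping each position to its pair of families sends a staircase of $\mathbf W$ to a staircase of $\mathbf A$. The map is at most $ab$-to-one, so $s_0\le ab\,s(\mathbf A)$.

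If $U$ attains $\xi(\mathbf A)$, replace each entry by a constant $a\times b$ block. This multiplies $\|U\|^2$ by $ab$, and a submatrix of the result is admissible for $\mathbf W$. So $\xi_0\le ab\,\xi(\mathbf A)$. Parts 1 and 2 now follow from Theorems 1 and 5 and Lemma 4.1.

For the converse, first let $a=b=1$, and let $\mathbf E$ be an $R\times C$ matrix of fair coin flips. Define
$$Q(f)=\sum_{j:\,e_{fj}=0}\ \sum_{i\ne f}e_{ij}.$$
For fixed $f$, this is a sum of $C$ independent terms in $[0,R-1]$, with total mean $(R-1)C/4$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
$$\mathbb E\min_fQ(f)\ge(R-1)\Big(\frac C4-\sqrt{\frac{C\ln R}2}\Big)\ge\frac{(R-1)C}8\ge\frac{RC}{16}.$$
Consider two ways to label $\mathbf E$.

- Let $G$ be one uniformly random solution, and let $T$ be the tests it passes. Given $\mathbf E$ and $f$, the mean of $n_x\ell(f)$ is $Q(f)/R$.
- Let $T$ be one uniformly random test, and let $G$ be the solutions that pass it. The corresponding mean is $Q(f)/C$.

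In both cases, given the labels, $\mathbf W$ consists of independent fair coin flips. Use the first labeling if $C\ge R$ and the second otherwise. Every strategy then has $\mathbb E[n_x\ell(f)]\ge\max(R,C)/16\ge(R+C)/32$. Repeating each row $a$ times and each column $b$ times multiplies $n_x\ell(f)$ by $ab$. ∎

To interpret part 1, fix the labels and suppose all families have sizes exactly $a$ and $b$. Then $R\le N/a$ and $C\le M/b$, so
$$\mathbb E\,\frac{\ell(f)}M\le c_\theta\,\frac N{n_x}\Big(\frac aN+\frac bM\Big).$$

The model of [1] satisfies Assumption 2 with $a=b=1$. There, solutions and tests are independently correct with probabilities $\theta_x$ and $\theta_y$. Correct solutions pass exactly the correct tests. Incorrect solutions independently pass correct tests with probability $\theta_1$ and incorrect tests with probability $\theta_0$.

**Corollary 7 (Error probability in the independent model).** *Let all four parameters lie in $(0,1)$, and put $\mu=\theta_y(1-\theta_1)$. Staircase selects an incorrect solution with probability at most*
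$$e^{-\theta_xN/8}+Ne^{-\mu M/8}+\theta_0^{\,\theta_x\mu NM/8}\,(1-\theta_0^{1/4})^{-(N+M)}.$$
*If $\theta_0\le1/2$, the same holds for Walk with the last term replaced by $80L(18(N+M)+8)/(\theta_x\mu NM)$. For fixed parameters, both bounds tend to zero as $N,M\to\infty$ with $\log N=o(M)$.*

*Proof.* By Chernoff's bound, the first two terms bound the probability that $n_x\le\theta_xN/2$ or that some incorrect solution has loss at most $\mu M/2$. Outside these events, an incorrect selection has $n_x\ell(f)>u:=\theta_x\mu NM/4$. For Staircase this forces $s_0\ge u$, and Lemma 4.1 applies. For Walk, apply Markov's inequality to Theorem 6(2). ∎

> **Answer to RQ3:** When error families of equal sizes collide independently, the loss bound is linear in the family sizes. For a fixed share of correct solutions and a fixed $\theta<1$, the relative loss of Staircase vanishes when every family is a vanishing share of its pool.

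### 4.2 Existing Strategies under Dependence

**Theorem 8 (Failure of existing strategies).**

1. *For every $p\ge1$ and all fixed positive hyperparameters, there is an instance with $p$ correct solutions, two incorrect solutions and no incorrect tests on which $\mathcal B^4$ has loss $M/2$.*
2. *CodeT and MBR-exec also have loss $M/2$ on some instances with no incorrect tests.*
3. *For MaxPass, $n_x\ell(f)$ is unbounded on instances with $n_0=6$. This remains true if each test is weighted by the number of solutions that pass it.*

*Proof.* Take $M=2m$ tests, all correct. Let $p$ correct solutions pass all of them, and let $q$ incorrect solutions pass only the first $m$.

(1) Let $q=2$ and $m\to\infty$. For the correct consensus set, the first factor of (1) is
$$\mathrm B(2m+\alpha_1,2m+\beta_1)\le16^{-m}\,\mathrm B(\alpha_1,\beta_1),$$
and the other factors are bounded. The incorrect set has score
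$$\mathrm B(pm+\alpha_1,\beta_1)\,\mathrm B(pm+\alpha_0,\beta_0)\,\mathrm B(2+\alpha_x,p+\beta_x)\,\mathrm B(m+\alpha_y,m+\beta_y).$$
By Stirling's formula this is $\Theta(m^{-\beta_1-\beta_0-1/2}4^{-m})$. So the incorrect set wins for large $m$.

(2) Take $q>2p$. The incorrect set is larger, and its CodeT score $qm$ exceeds $2pm$.

(3) Take instead one correct test and two groups of three incorrect tests. Let $2p$ correct solutions pass the correct test, with $p$ of them also passing the first group and the other $p$ the second. Let one incorrect solution pass both groups and fail the correct test. It wins by $6$ passes to $4$, and by $6p+6$ to $5p+3$ with weights. Here $n_0=6$ and $n_x\ell(f)=2p$. ∎

In parts 1 and 2 the error block is empty, so Staircase, Hinge and Walk all select a correct solution. In part 3, Staircase and Hinge do so once $p\ge4$.

> **Answer to RQ4:** None of these strategies satisfies $n_x\ell(f)\le c\,n_0$ on all instances for any constant $c$.

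## 5 Discussion

### 5.1 Limitations

**Meaning of optimality.** Our optimality is minimax. On a particular distribution, a strategy fitted to that distribution may do better. In particular, we do not claim to beat $\mathcal B^4$ in its own model.

**Computation.** We have not determined whether the guarantee $n_x\ell(f)\le s_0$ is attainable in polynomial time. NP-hardness of the largest staircase does not rule out another method. Our analysis of Walk under error families loses a factor $O(\log N)$ and needs $\theta\le1/2$.

**Undetected bugs.** The loss counts generated tests, and the Pass@1 statements need a margin. A bug that no generated correct test exposes has zero loss.

**Shared misconceptions.** If many solutions and many tests share one misreading, then $s_0$ is large and the bound can be vacuous. Theorem 2 shows that, in the worst case, the passing matrix alone cannot resolve such a situation.

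### 5.2 Threats to Validity

This study is theoretical. We have not measured $s_0$ or run the strategies on benchmarks. The counterexample for $\mathcal B^4$ needs a number of tests that grows with its hyperparameters.

Flaky tests can violate Assumption 1. The theorems still apply if every test that some correct solution fails is counted as incorrect, but this enlarges the error block.

## 6 Related Work

**Selection with plausible tests.** The closest work is [1], which builds on consensus strategies [2, 3]. Cai [4] analyzes exact inference within the model of [1], and Fan et al. [7] recalibrate its priors during training. Menet et al. [5] compare the signal-to-noise ratios of similarity estimators. Sun et al. [6] and Xu et al. [8] prove exponential bounds for weighted and unweighted pass counts. Their bounds assume independence across tests, and tests that favor correct code on average. Theorems 1, 4 and 5 use neither condition, although those bounds can be stronger when the error block is dense.

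**Ranking by nested patterns.** Jiao et al. [10] rank participants and tasks by editing a bipartite graph into a chain graph. Singleton and Booth [11] study such rankings axiomatically. They also identify chain deletion, which is our staircase objective, with maximum likelihood under independent false positives. We know of no earlier bound for the top row against every all-ones submatrix. Our exchange argument resembles the persistence arguments of Nemhauser and Trotter [14]. Objective (2) is a variant of the agony objective of Gupte et al. [13], with failures treated as hard constraints.

**Spectral and robust methods.** The quantity $\xi$ adapts eigenvalue bounds for cliques and bicliques [15, 16]. Ranking by a stationary distribution is also an established idea [17]. In the semi-random planted clique model [18], the edges leaving the planted set are random and the rest are adversarial. Assumption 2 reverses these roles in a bipartite setting. Steinhardt et al. [21] tolerate an adversarial majority of raters with the help of trusted judgments, which are unavailable here.

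## 7 Conclusion and Future Work

If correct solutions pass correct tests, then the top of a largest staircase has the minimax loss $\lfloor s_0/n_x\rfloor$, whatever the dependence in the passing matrix. Counting and spectral versions of this guarantee are attainable in polynomial time without hyperparameters. The main open questions are the complexity of attaining $s_0$ itself and the size of $s_0$ for real generators.
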